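# The Price of Minimizing the Gradient Penalty: Sharp Limits for Wasserstein Distributionally Robust Learning with Local Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) is often replaced by a gradient penalty, evaluated at the data or at slightly perturbed copies of them. Kwon et al. (2020) bounded the excess worst-case risk of a global minimizer of this surrogate by $\alpha^{1+k}$, up to a logarithm and sampling error. Here $\alpha$ is the radius of the $p$-Wasserstein ball and $k$ is the Hölder exponent of the gradient. In this paper, we determine how much of this guarantee an algorithm can attain. We consider losses that are convex in $D$ parameters, and learners that inspect the loss and its derivatives within distance $\beta$ of the data at $T$ parameter values. Once $T$ exceeds a fixed polynomial, the minimax excess worst-case risk has exact order

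$$
\frac{\alpha^p}{a^{p-1}}\,\min\Big\{1,\;a^k\Big(1+\frac{D}{\log T}\Big)\Big\},\qquad a=\max\{\alpha,\beta\}.
$$

Thus, for $\beta\le\alpha$, the rate $\alpha^{1+k}$ cannot be improved, and in high dimension it takes $\exp(\Omega(D))$ queries to reach it. With polynomially many queries, no such learner beats the rate $\alpha$ of empirical risk minimization. This holds even for smooth convex-concave losses whose exact WDRO problem is easy. We also find the smallest perturbation size that removes the obstruction.

## 1. Introduction

Many learning tasks ask for a parameter whose expected loss stays small after the data distribution has moved. Wasserstein distributionally robust optimization (WDRO) expresses this as

$$
\min_{\theta\in\Theta}R^{\rm worst}(\theta),\qquad R^{\rm worst}(\theta):=\sup_{\mathbb Q:\,\mathcal W_p(\mathbb Q,\mathbb P)\le\alpha}\int h(\theta,z)\,d\mathbb Q(z),\tag{1}
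$$

where $h$ is a loss, $\mathbb P$ is the empirical or the true data distribution, and $\mathcal W_p$ is the $p$-Wasserstein metric.

The supremum in (1) is usually hard to evaluate. A common substitute is the penalized risk of Gao et al. (2017),

$$
R^{\rm pen}(\theta):=\int h(\theta,z)\,d\mathbb P(z)+\alpha\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}.\tag{2}
$$

Kwon et al. (2020) studied (2) for losses with a $k$-Hölder gradient. Apart from sampling error and a logarithm, their bound on the excess worst-case risk of its minimizer is $\alpha^{1+k}$, whereas empirical risk minimization (ERM) guarantees only $\alpha$. They also allowed each data point to be moved by a distance $\beta$, as in Mixup (Zhang et al., 2018) or adversarial training (Goodfellow et al., 2015). Their analysis suggests taking $\beta\lesssim\alpha^{1+k}$.

These guarantees concern a *global* minimizer of (2). If the loss is convex in $\theta$, then (1) is a convex problem, but (2) need not be. The surrogate is therefore easier to evaluate and possibly harder to minimize. We know of no earlier result that measures this cost.

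In this paper, we find the cost up to constant factors in a black-box model.

- **Without perturbations** (Section 3), the best rate with $D$ parameters and $T$ queries is $\min\{\alpha,\alpha^{1+k}(1+D/\log T)\}$ (Theorem 1). Minimizing the surrogate can take exponentially many queries when the exact problem is a smooth convex program (Corollary 1). A bound on a mixed derivative of the loss removes the difficulty, and we give the sharp dependence on that bound (Proposition 1).
- **With perturbations** (Section 4), we obtain the rate for every small $\beta$ (Theorem 2). To reach $\alpha^{1+k}$ efficiently in all dimensions, $\beta$ must be of order at least $\alpha$ when the gradient norm is bounded below, and at least $\alpha^{1-k/(p-1)}$ in general. One-step adversarial training succeeds at these sizes (Theorem 3). Mixup fails to remove the obstruction at any mixing rate (Corollary 2).

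Table 1 compares these results with earlier work. All proofs are in the Appendix.

**Table 1.** What each work provides for problem (1).

| | Excess risk bound | Cost of minimization | Perturbation size $\beta$ | Lower bound for local learners |
|---|---|---|---|---|
| Lee & Raginsky (2018) | ✓ (exact minimizer) | ✗ | ✗ | ✗ |
| Kwon et al. (2020) | ✓ (surrogate minimizer) | ✗ | ✓ | ✗ |
| Chen et al. (2026) | ✓ (unrestricted access) | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ (matching) |

### 1.1. Related works

Expansions of the worst-case risk in the radius were obtained by Gao et al. (2017) and Bartl et al. (2021). Shafiee et al. (2023) and Sauldubois (2026) give higher-order versions. These formulas describe the objective at a fixed parameter. Our lower bound concerns the search over parameters, and it covers penalties built from derivatives of any order at the data.

Gradient penalties also serve as a substitute for adversarial training (Ross & Doshi-Velez, 2018; Finlay & Oberman, 2019), with which they agree to first order (Simon-Gabriel et al., 2019). We separate the two exponentially in query complexity. With unrestricted access to the loss, convex-concave WDRO is tractable (Mohajerin Esfahani & Kuhn, 2018; Chen et al., 2026), and Sinha et al. (2017) treat a penalized version for smooth losses. The attack in Theorem 3 is the first-order Wasserstein attack used by Bai et al. (2023).

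The closest techniques come from approximately convex optimization, where one observes the values of a function within $\Delta$ of a convex function. Random walks reach accuracy $O(D\Delta)$ in polynomial time (Applegate & Kannan, 1991; Belloni et al., 2015), and our Lemma 5 is a version of that argument. Singer & Vondrák (2015) proved lower bounds, and Risteski & Li (2016) found the polynomial-time threshold up to logarithms.

From Risteski & Li we borrow the idea of hiding a linear function on a random slab and extending convexly outside it. The wall function of Bubeck et al. (2019) is similar. Their bounds do not imply ours, because the error in our problem is not arbitrary. It must be the Taylor remainder of a family of functions that is exactly convex at every $z$ and has a Hölder derivative in $z$, and the learner sees the derivatives of this family. Constructing such a family is our main technical step.

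### 1.2. Notation

We fix $k\in(0,1]$ and $p\in(1+k,\infty)$, and put $p^*=p/(p-1)$. The letters $c,c_0,C$ denote positive constants depending only on $k$ and $p$. We write $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$.

The parameter set $\Theta$ is the closed Euclidean unit ball of $\mathbb R^D$. The sample space $\mathcal Z\subseteq\mathbb R^d$ is open and convex, and carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For a vector field $g$, let $\|g\|_{\mathbb P,r}=(\int\|g\|_*^r\,d\mathbb P)^{1/r}$. Finally, $[\xi]_\beta=\xi\min\{1,\beta/\|\xi\|\}$ is the vector $\xi$ clipped to length $\beta$, with $[0]_\beta=0$.

## 2. Preliminaries

This section fixes the model and recalls the bound that we examine.

**Definition 1 (Excess worst-case risk).** A random pair $(Z,\xi)$ is *admissible* if $Z\sim\mathbb P$, $Z+\xi\in\mathcal Z$ and $\mathbb E\|\xi\|^p\le\alpha^p$. Thus $R^{\rm worst}(\theta)$ is the supremum of $\mathbb Eh(\theta,Z+\xi)$ over admissible pairs. We set
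$$\mathcal E(\theta):=R^{\rm worst}(\theta)-\min_\Theta R^{\rm worst}.$$

**Definition 2 (Problem).** A *loss* is a continuously differentiable function $h:\mathbb R^D\times\mathcal Z\to\mathbb R$ that is convex in $\theta$ and satisfies, for $\theta\in\Theta$ and $z,\tilde z\in\mathcal Z$,
$$
\|\nabla_\theta h\|_2\le1,\qquad\|\nabla_zh\|_*\le1,\qquad\|\nabla_zh(\theta,z)-\nabla_zh(\theta,\tilde z)\|_*\le\|z-\tilde z\|^k.
$$
A *problem* consists of a sample space, a finitely supported distribution $\mathbb P$ on it, and a loss.

A loss on $\mathbb R^D\times\mathbb R$ is *regular* if $\nabla_\theta h$ is $1$-Lipschitz on $\Theta\times\mathbb R$ and, for each $\theta\in\Theta$, the function $h(\theta,\cdot)$ is concave, nondecreasing, and at most $1$ in absolute value on $[-2,2]$.

Kwon et al. (2020) assume a bounded sample space, a uniformly bounded class $\mathcal H$, Lipschitz and Hölder conditions in $z$, and a positive lower bound on the mean gradient norm. They do not assume convexity. For a global minimizer of (2) on $n$ samples, each moved by at most $\beta$, their Theorems 2 and 5 state the excess worst-case risk bound

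$$
O_p\Big(\frac{\mathfrak C(\mathcal H)\vee\alpha^{1-p}}{\sqrt n}\;\vee\;\log(n)\,(\alpha^{1+k}\vee\beta)\Big),\tag{3}
$$

where $\mathfrak C(\mathcal H)$ is the entropy integral. The first term is the sampling error of Lee & Raginsky (2018). Our subject is the second term, so we let the learner know $\mathbb P$.

**Definition 3 ($\beta$-local learner).** Let $N_\beta$ be the set of points of $\mathcal Z$ within distance $\beta$ of the support of $\mathbb P$. A *query* is a point $\theta\in\Theta$. Its answer consists of the value of $h$ and all existing partial derivatives, of every order and in both arguments, at every point of $\{\theta\}\times N_\beta$.

A *$\beta$-local learner* is a randomized algorithm that knows everything except $h$, makes queries adaptively, and returns $\hat\theta\in\Theta$. The minimax risk is
$$
\mathfrak E_\beta(\alpha,D,T):=\inf\ \sup\ \mathbb E\,\mathcal E(\hat\theta),
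$$
where the infimum is over $\beta$-local learners with at most $T$ queries and the supremum is over problems.

A learner that knows $\mathbb P$ can draw its own samples. Our lower bounds, with $\mathbb P$ as the true distribution, therefore hold for every sample size. Our upper bounds can be applied to the empirical distribution, and the sampling error is then added as usual.

## 3. Learning from the loss at the data

We begin with $\beta=0$. This case includes first-order and higher-order methods applied to (2), and also to the squared penalty used in practice.

### 3.1. The optimal rate

Put $T_0:=C(D^2\alpha^{-p})^{10}$. We have not optimized this polynomial.

**Theorem 1 (Optimal rate without perturbations).** Let $0<\alpha\le c_0$ and $D\ge1$. Then
$$
c\,\min\Big\{\alpha,\ \alpha^{1+k}\Big(1+\frac D{\log T}\Big)\Big\}\le\mathfrak E_0(\alpha,D,T)\le C\,\min\Big\{\alpha,\ \alpha^{1+k}\Big(1+\frac D{\log T}\Big)\Big\}.
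$$
The lower bound holds for all $T\ge2$ and the upper bound for all $T\ge T_0$. The lower bound is attained by regular losses on $\mathcal Z=(-2,2)$, with $\mathbb P=\delta_0$ and $\partial_zh(\theta,0)\ge1/8$ on $\Theta$.

**Remark 1.** There are three regimes.

- If $\log T\gtrsim D$, the rate is $\alpha^{1+k}$. The exponent in (3) is thus optimal even with unlimited computation.
- If $D\alpha^k\lesssim\log T\lesssim D$, the rate is larger by the factor $D/\log T$.
- If $\log T\lesssim D\alpha^k$, the rate is $\alpha$, which ERM already attains.

**Remark 2.** The hard problems satisfy the assumptions of Kwon et al. (2020) with absolute constants. Their entropy integral is $O(\sqrt D)$, since the loss is $1$-Lipschitz in $\theta$. As is usual for minimax bounds, they depend on $\alpha$, $D$ and $T$. For fixed $D$ and $\alpha\to0$, the exponent $1+k$ is attained with polynomially many queries, and Theorem 1 identifies the factor in front of it.

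### 3.2. The surrogate can be harder than the exact problem

**Corollary 1 (Hardness of the gradient penalty).** For $0<\alpha\le c_0$ and $D\ge1$, there is a family of problems with regular losses and $\mathbb P=\delta_0$ that has the following properties.

1. The exact objective is the smooth convex function $R^{\rm worst}=h(\cdot,\alpha)$.
2. Every global minimizer of $R^{\rm pen}$ on $\Theta$ has $\mathcal E\le2\alpha^{1+k}$.
3. The origin is a strict local minimizer of $R^{\rm pen}$, and $\mathcal E(0)\ge c\alpha$.
4. Suppose $4(T+1)\le\exp(cD\alpha^k)$. For each $0$-local learner with $T$ queries, there is a member of the family on which, with probability at least $1/2$,
$$\mathcal E(\hat\theta)\ge c\alpha\qquad\text{and}\qquad R^{\rm pen}(\hat\theta)-\min_\Theta R^{\rm pen}\ge c\alpha.$$

The construction has a simple outline. Moving the data by $\alpha$ tilts the loss in an unknown direction $v$ of parameter space. The gradient at the data reveals the tilt, but only at parameters that are already correlated with $v$. A global minimizer exploits those parameters, whereas an algorithm is unlikely to find one.

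### 3.3. When local minimizers suffice

The assumptions above do not control how fast the mixed derivative $\nabla_z\nabla_\theta h$ changes with $z$. Such control is enough to make local search succeed.

**Proposition 1 (Mixed smoothness).** Consider problems with $\mathcal Z=\mathbb R^d$ for which $\nabla_z\nabla_\theta h$ exists, is continuous, and satisfies
$$\|\nabla_z\nabla_\theta h(\theta,z)-\nabla_z\nabla_\theta h(\theta,\tilde z)\|_{\rm op}\le M\|z-\tilde z\|^k\qquad(\theta\in\Theta).$$
Every local minimizer of $R^{\rm pen}$ on $\Theta$ has $\mathcal E\le2(1+M)\alpha^{1+k}$.

Conversely, let $\alpha\le c_0$, $M\ge C$, $T\ge2$ and $D\ge CM\log T$. Then every $0$-local learner with $T$ queries has $\mathbb E\,\mathcal E(\hat\theta)\ge c\min\{\alpha,M\alpha^{1+k}\}$ on some such problem.

## 4. Learning with locally perturbed data

We now allow $\beta>0$. Definition 3 covers any method that evaluates the loss on $\beta$-locally perturbed data in the sense of Kwon et al. (2020). The perturbations may be random or adversarial, they may change at every step, and their number is unlimited.

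### 4.1. The optimal rate

**Theorem 2 (Optimal rate when data are perturbed).** Let $0<\alpha\le c_0$, $0\le\beta\le c_0$ and $D\ge1$. Put $a=\alpha\vee\beta$ and
$$
\Psi:=\frac{\alpha^p}{a^{p-1}}\min\Big\{1,\ a^k\Big(1+\frac D{\log T}\Big)\Big\}.
$$
Then $\mathfrak E_\beta(\alpha,D,T)\ge c\Psi$ for all $T\ge2$, and $\mathfrak E_\beta(\alpha,D,T)\le C\Psi$ for all $T\ge T_0$.

The lower bound is attained, on either $\mathcal Z=(-2,2)$ or $\mathcal Z=\mathbb R$, by regular losses and a distribution with at most two atoms. These problems satisfy $\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}\ge c(\alpha/a)^{p-1}$ on $\Theta$.

**Remark 3.** The rate is the same for all $\beta\in[0,\alpha]$. Perturbations smaller than the Wasserstein radius gain at most a constant factor, however they are chosen.

**Remark 4.** The model counts parameter values and treats work inside $N_\beta$ as free. This strengthens the lower bound. For $\beta\le\alpha$ and $\mathcal Z=\mathbb R^d$, the upper bound needs no such work. It is attained by gradient descent on the ordinary risk, or by a random walk that evaluates (2). For larger $\beta$, the learners in our proof solve a maximization over $N_\beta$ at each query.

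### 4.2. The critical size of perturbation

We next ask when $\alpha^{1+k}$ can be reached at a cost independent of $D$. Let $\mathcal Z=\mathbb R^d$. Choose unit vectors $u_\theta(z)$ with $\langle\nabla_zh(\theta,z),u_\theta(z)\rangle=\|\nabla_zh(\theta,z)\|_*$, and put
$$
\xi_\theta(z):=\alpha\Big(\frac{\|\nabla_zh(\theta,z)\|_*}{\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}}\Big)^{1/(p-1)}u_\theta(z),
$$
with $\xi_\theta=0$ if the denominator vanishes. *Clipped one-step adversarial training* starts at $\theta_1=0$ and iterates
$$
\theta_{j+1}=\Pi_\Theta\Big(\theta_j-T^{-1/2}\,\mathbb E\,(\nabla_\theta h)\big(\theta_j,Z+[\xi_{\theta_j}(Z)]_\beta\big)\Big),\tag{4}
$$
where $\Pi_\Theta$ is the Euclidean projection. It returns the average of $\theta_1,\dots,\theta_T$. Each step uses two gradient evaluations per data point.

**Theorem 3 (Critical size of perturbation).** Let $0<\alpha\le c_0$ and $\gamma\in[0,1]$. Consider problems with $\mathcal Z=\mathbb R^d$ and $\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}\ge\gamma$ on $\Theta$. Put
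$$\beta_*:=\alpha\,(\gamma\vee\alpha^k)^{-1/(p-1)}.$$

1. If $\beta\ge\beta_*$ and $T\ge\alpha^{-2(1+k)}$, then (4) gives $\mathcal E(\hat\theta)\le4\alpha^{1+k}$ in every dimension.
2. Suppose $a=\alpha\vee\beta\le c\beta_*$, $T\ge2$ and $D\ge a^{-k}\log T$. Then every $\beta$-local learner with $T$ queries has, on some such problem,
$$\mathbb E\,\mathcal E(\hat\theta)\ge c\,\alpha^pa^{1-p}\ge c\,(\beta_*/a)^{p-1}\alpha^{1+k}.$$

**Remark 5.** For constant $\gamma>0$, the critical size is of order $\alpha$. For $\gamma=0$ it is $\alpha^{1-k/(p-1)}$, because the worst case may move a small fraction of the data a long way. Both sizes are far above the value $\alpha^{1+k}$ suggested by (3). This does not contradict (3). That bound treats the perturbation as an error added to the penalty, while (4) uses the perturbation in place of the penalty.

### 4.3. Mixup on continuous data

The obstruction does not depend on atoms in the data distribution. Let $\mathcal Z=(-1,1)^d$ carry the $\ell_\infty$-norm, and let $\mathbb P$ be uniform on $[-1/2,1/2]^d$. All Mixup points, for all mixing rates, lie in the convex hull of the sample.

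**Corollary 2 (Mixup at any mixing rate).** Let $0<\alpha\le c_0$, $d\ge C\alpha^{-2}\log(2n)$ and $4(T+1)\le\exp(cD\alpha^k)$. Suppose a learner receives $n$ independent samples from $\mathbb P$. Suppose also that its $T$ queries are answered at all points within distance $c\alpha$ of their convex hull. Then there is a loss, not depending on the sample, for which $\mathcal E(\hat\theta)\ge c\alpha$ with probability at least $1/4$.

## 5. Conclusion

We have determined the minimax excess worst-case risk of learners that access a convex loss only near the data. For small perturbations, the rate $\alpha^{1+k}$ of the gradient penalty is optimal, and a budget of $T$ queries multiplies it by $1+D/\log T$ until it meets the ERM rate. Either mixed smoothness or perturbations of the critical size remove this dependence on the dimension. The lower bounds are for black-box access, so they do not apply to methods that exploit a known formula for the loss.

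## References

Applegate, D. and Kannan, R. Sampling and integration of near log-concave functions. *STOC*, 1991.

Bai, X., He, G., Jiang, Y., and Obłój, J. Wasserstein distributional robustness of neural networks. arXiv:2306.09844, 2023.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Bartl, D., Drapeau, S., Obłój, J., and Wiesel, J. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, 2021.

Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

Chen, G., Fattahi, S., and Shafiee, S. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

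Dyer, M. and Frieze, A. Computing the volume of convex bodies: A case where randomness provably helps. In *Probabilistic Combinatorics and Its Applications*, 1991.

Finlay, C. and Oberman, A. M. Scaleable input gradient regularization for adversarial robustness. arXiv:1905.11468, 2019.

Gao, R., Chen, X., and Kleywegt, A. J. Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050, 2017.

Goodfellow, I., Shlens, J., and Szegedy, C. Explaining and harnessing adversarial examples. *ICLR*, 2015.

Kwon, Y., Kim, W., Won, J.-H., and Paik, M. C. Principled learning method for Wasserstein distributionally robust optimization with local perturbations. *ICML*, 2020.

Lee, J. and Raginsky, M. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

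Mohajerin Esfahani, P. and Kuhn, D. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 2018.

Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

Ross, A. S. and Doshi-Velez, F. Improving the adversarial robustness and interpretability of deep neural networks by regularizing their input gradients. *AAAI*, 2018.

Sauldubois, N. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.

Shafiee, S., Aolaritei, L., Dörfler, F., and Kuhn, D. New perspectives on regularization and computation in optimal transport-based distributionally robust optimization. arXiv:2303.03900, 2023.

Simon-Gabriel, C.-J., Ollivier, Y., Bottou, L., Schölkopf, B., and Lopez-Paz, D. First-order adversarial vulnerability of neural networks and input dimension. *ICML*, 2019.

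Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

Sinha, A., Namkoong, H., Volpi, R., and Duchi, J. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

Zhang, H., Cisse, M., Dauphin, Y. N., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

---

# Appendix

## A. Proofs

Theorem 1 is the case $\beta=0$ of Theorem 2 and its proof, so we do not prove it separately.

### A.1. Construction of the hard losses

Define $\phi:\mathbb R\to\mathbb R$ by
$$\phi(0)=0,\qquad\phi'(z)=1-\operatorname{sgn}(z)\min\{|z|,1\}^k.$$
This function is concave, nondecreasing, and constant on $[1,\infty)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$.

The first lemma turns a function $G$ into a regular loss with an explicit worst-case risk.

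**Lemma 1.** Let $G:\mathbb R^D\times\mathbb R\to\mathbb R$ be continuously differentiable, convex in $\theta$, and smooth in $z$. Suppose that on $\Theta\times[-1,1]$ the map $\nabla_\theta G$ is $L$-Lipschitz and
$$
|G|,\ \|\nabla_\theta G\|_2,\ |\partial_zG|\le L,\qquad|\partial_z^2G|\le L|z|^{k-1}\quad(z\ne0).
$$
If $\eta>0$ is small enough in terms of $L$ and $k$, then
$$h(\theta,z):=\tfrac14\phi(z)+\eta\,\zeta(z)G(\theta,z)\tag{5}$$
is a regular loss with $\partial_zh(\theta,0)\ge1/8$ on $\Theta$.

Moreover, let $\alpha\le\rho\le1/4$, $\pi=(\alpha/\rho)^p$ and $\mathbb P=\pi\delta_0+(1-\pi)\delta_1$. For $\mathcal Z=(-2,2)$ or $\mathcal Z=\mathbb R$, and for $\theta\in\Theta$,
$$
R^{\rm worst}(\theta)=\pi h(\theta,\rho)+(1-\pi)\tfrac14\phi(1)=\pi\eta\,G(\theta,\rho)+\text{const}.\tag{6}
$$

*Proof.* Convexity in $\theta$ holds because $\zeta\ge0$. For $0<|z|\le1/2$ we have $\phi'\ge1-2^{-k}$, $\phi''=-k|z|^{k-1}$ and $|z|^{k-1}\ge1$. By the product rule, a small $\eta$ ensures that
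$$4\eta|\partial_z(\zeta G)|\le\phi'/2,\qquad4\eta|\partial_z^2(\zeta G)|\le|\phi''|$$
for $\theta\in\Theta$ and such $z$. Hence, on the whole line,
$$\phi'/8\le\partial_zh\le3\phi'/8\le1,\qquad-\tfrac k2|z|^{k-1}\le\partial_z^2h\le0\ \text{ almost everywhere}.$$
The function $\partial_zh$ is absolutely continuous in $z$, and $|\int_z^{\tilde z}k|x|^{k-1}dx|\le2|z-\tilde z|^k$. This gives concavity and the Hölder condition. The conditions on $\nabla_\theta h$ hold for small $\eta$. So does the bound on $|h|$, since $|\phi|\le4$ on $[-2,2]$ and $|\phi|\le1$ on the support of $\zeta$.

For an admissible pair, $\mathbb E[|\xi|^p\mid Z=0]\le\alpha^p/\pi=\rho^p$. Concavity and monotonicity give $\mathbb E[h(\theta,\xi)\mid Z=0]\le h(\theta,\rho)$. The point $z=1$ already maximizes $h(\theta,\cdot)$. This proves the upper bound in (6), and $\xi=\rho\,\mathbf 1\{Z=0\}$ attains it. ∎

In each application $L$ depends only on $k$, so we fix one $\eta$ for all of them. We also fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-3/2,3/2]$, and put $\psi(x)=x\chi(x)$.

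**Lemma 2 (Hidden tilt).** There is a constant $t_*\ge10$, depending only on $k$, with the following property. Let $b>0$ and $t_*\le K\le b^{-k}$. For a unit vector $v\in\mathbb R^D$, define the open set
$$O_v:=\{\theta:\ K^2\langle v,\theta\rangle^2<1+K\|\theta\|_2^2\}.$$
There are functions $G_0$ and $G_v$, with $G_0$ independent of $v$, that satisfy the assumptions of Lemma 1 with $L$ depending only on $k$. In addition:

- **(a)** $G_v=G_0$ on $O_v\times(-b,b)$. The function $G_0$ does not depend on $z$ and is strictly increasing in $\|\theta\|_2$.
- **(b)** $G_v(\theta,t_*b)-G_v(v,t_*b)\ge Kb^{1+k}$ for all $\theta\in O_v$.
- **(c)** $\partial_zG_v$ is smooth, and $\|\partial_z^2\nabla_\theta G_v\|_2\le CK|z|^{k-1}$ for $z\neq0$.

*Proof.* Put $m=1+1/k\ge2$, and define the following functions of $\theta$:
$$
s=\langle v,\theta\rangle,\qquad U=\sqrt{1+K\|\theta\|_2^2},\qquad w=U/K,\qquad\tau=U^{1/k}.
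$$
Then $O_v=\{|s|<w\}$ and $\tau\ge1$. Also $\|\nabla U\|_2\le\sqrt K$ and $\|\nabla^2U\|_{\rm op}\le K/U$. We first work with the rescaled data variable $t=z/b$.

[Step 1] We construct a convex function that agrees with $U$ around $O_v$ and is small at $v$. Let
$$
U_v(\theta):=\max\Big\{\sqrt K\langle y,\theta\rangle+\sqrt{1-\|y\|_2^2}\ :\ \|y\|_2\le1,\ |\langle y,v\rangle|\le2/\sqrt K\Big\}.
$$
This is the conjugate of a $1$-strongly convex function, evaluated at $\sqrt K\theta$. It is therefore convex with a Lipschitz gradient, and $\|\nabla U_v\|_2\le\sqrt K$.

Without the last constraint, the maximum equals $U$ and is attained at $y=\sqrt K\theta/U$. This point is feasible exactly when $|s|\le2w$. Hence
$$
1\le U_v\le U,\qquad U_v=U\ \text{ on }\{|s|\le2w\},\qquad U_v(v)\le3.\tag{7}
$$
When $|s|>2w$ the last constraint is active. Maximizing over the component of $y$ orthogonal to $v$ then gives
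$$U_v(\theta)=2|s|+\sqrt{1-4/K}\;U(\theta-sv).$$
On $\Theta$ this is at most $3U(\theta-sv)$. In both regions we therefore have $\|\nabla^2U_v\|_{\rm op}\le3K/U_v$ almost everywhere on $\Theta$. Since $U\le\sqrt{2K}$ on $\Theta$, it follows that
$$
U_v^m,\quad\|\nabla(U_v^m)\|_2,\quad\|\nabla^2(U_v^m)\|_{\rm op}\ \le\ CK^{m/2}\quad\text{almost everywhere on }\Theta.\tag{8}
$$
The same bounds hold for $U^m$.

[Step 2] We construct a term that cancels the tilt $-ts$ where the learner looks. Let
$$\Gamma(\theta,t):=w\,\tau\,\psi(s/w)\,\psi(t/\tau).$$
This function is smooth. Regard it first as a function of three independent variables $(U,s,t)$. Every function $x^i\psi^{(j)}(x)$ is bounded. So for $i_1+i_2\le2$ and $j\le2$,
$$|\partial_U^{i_1}\partial_s^{i_2}\partial_t^j\Gamma|\le C\,w\tau\,U^{-i_1}w^{-i_2}\tau^{-j}.$$
We have $\|\nabla U\|_2/U\le1/w$ and $\|\nabla^2U\|_{\rm op}/U\le1/w^2$. The chain rule then yields a constant $A\ge1$, depending only on $k$, such that on $\mathbb R^D\times\mathbb R$
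$$
\|\nabla_\theta^i\partial_t^j\Gamma\|\le A\,w^{1-i}\tau^{1-j},\qquad0\le i,j\le2.\tag{9}
$$
Here the norms are Euclidean and operator norms. Set $t_*:=3^mA+1$ and $\varepsilon:=Kb^{1+k}$, and define
$$
H_v(\theta,t):=A\,U_v^m-ts+\Gamma(\theta,t),\qquad G_v(\theta,z):=\varepsilon H_v(\theta,z/b),\qquad G_0:=\varepsilon AU^m.
$$

[Step 3] We show that $H_v(\cdot,t)$ is convex for every real $t$. On the open set $\{|s|<2w\}$ we have $U_v=U$, and
$$\nabla^2(U^m)=mKU^{m-2}I+m(m-2)K^2U^{m-4}\theta\theta^\top\succeq KU^{m-2}I.$$
By (9), $\|\nabla_\theta^2\Gamma\|_{\rm op}\le A\tau/w=AKU^{m-2}$. Thus $\nabla_\theta^2H_v\succeq0$ on this set.

On the open set $\{|s|>3w/2\}$ we have $\Gamma=0$, so $H_v$ coincides with the convex function $AU_v^m-ts$. The two sets cover $\mathbb R^D$. Hence $H_v(\cdot,t)$ is locally convex everywhere, and so it is convex.

[Step 4] We verify the bounds required by Lemma 1. From $b\le K^{-1/k}$ we get
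$$\varepsilon/b\le1,\qquad\varepsilon K^{m/2}\le K^{1-m/2}\le1.$$
By (8), the terms $\varepsilon AU_v^m$ and $G_0$ satisfy the required bounds. So does the bilinear term $-(\varepsilon/b)zs$.

It remains to treat $\tilde\Gamma(\theta,z)=\varepsilon\Gamma(\theta,z/b)$. On $\Theta$ we have $w\le1$, so (9) gives
$$
\|\nabla_\theta^i\tilde\Gamma\|\le A\varepsilon\tau/w\le C\varepsilon K^{m/2}\le C\quad(i\le2),\qquad\|\nabla_\theta^i\partial_z\tilde\Gamma\|\le A\varepsilon/b\le A\quad(i\le1).
$$
Since $Kw=\tau^k$ and $\tau\ge1$, it also gives
$$
|\partial_z^2\tilde\Gamma|\le\frac{A\varepsilon w}{b^2\tau}=A(b\tau)^{k-1},\qquad\|\partial_z^2\nabla_\theta\tilde\Gamma\|_2\le\frac{A\varepsilon}{b^2\tau}\le AK(b\tau)^{k-1}.
$$
Both derivatives vanish unless $|z|\le2b\tau$, and in that case $(b\tau)^{k-1}\le2|z|^{k-1}$. This proves the last bound of Lemma 1 and also (c).

[Step 5] We prove (a) and (b). On $O_v$ we have $\psi(s/w)=s/w$, and therefore
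$$H_v(\theta,t)=AU^m-ts\big(1-\chi(t/\tau)\big).$$
For $|t|<1$ this equals $AU^m$, which proves (a). At $t=t_*$ it is at least $U^m-t_*U/K\ge0$.

At $\theta=v$ we have $s=1$ and $w\le\sqrt{2/K}<2/3$, so $\Gamma(v,\cdot)=0$. By (7), $H_v(v,t_*)\le3^mA-t_*=-1$. Multiplying by $\varepsilon$ proves (b). ∎

We write $h_0$ and $h_v$ for the losses that (5) produces from $G_0$ and $G_v$.

### A.2. Proof of the lower bound in Theorem 2

Choose $c_0$ so that $2t_*c_0\le1/4$ and $(2c_0)^{-k}\ge t_*$. Put
$$\rho=\alpha\vee(2t_*\beta),\qquad b=\rho/t_*,\qquad\pi=(\alpha/\rho)^p,\qquad\mathbb P=\pi\delta_0+(1-\pi)\delta_1.$$
Then $a\le\rho\le2t_*a\le1/4$, $b^{-k}\ge t_*$ and $\beta\le b/2$. In particular, $N_\beta\subset(-b,b)\cup(1/2,\infty)$.

By Lemma 1, every loss used below satisfies
$$\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}\ge\pi^{1/p^*}/8\ge c(\alpha/a)^{p-1}.$$
If $\beta=0$, then $\rho=\alpha$ and $\mathbb P=\delta_0$.

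[Step 1] We first prove a bound valid for any number of queries. Let
$$g(z)=b^{1+k}\big(z/b-\psi(z/b)\big),\qquad G_\pm(\theta,z)=\pm\theta^{(1)}g(z),$$
where $\theta^{(1)}$ is the first coordinate. We have $g(0)=0$, $|g'|\le Cb^k$ and $|g''|\le Cb^{k-1}\mathbf 1\{|z|\le2b\}$. So Lemma 1 applies to $G_\pm$.

The two resulting losses agree for $z\in(-b,b)\cup(1/2,\infty)$. The output of the learner therefore has the same law under both. By (6), their excess risks are $\pi\eta\,g(\rho)(1\pm\theta^{(1)})$, with $g(\rho)=t_*b^{1+k}$. Hence, for one of the two losses,
$$\mathbb E\,\mathcal E(\hat\theta)\ge\pi\eta\,t_*b^{1+k}.\tag{10}$$

[Step 2] Now suppose that
$$t_*\le K\le b^{-k}\qquad\text{and}\qquad D\ge2K\log(4T+4).\tag{11}$$
Fix the random seed of the learner and run it on $h_0$. This produces at most $T+1$ points, namely the queries and the output. None of them depends on $v$.

Draw $v$ uniformly from the unit sphere. For a unit vector $e$ and $0\le x<1$, the spherical cap bound states that $\Pr(|\langle v,e\rangle|\ge x)\le2e^{-Dx^2/2}$ (Ball, 1997, Lemma 2.2). A point $\theta$ lies in $O_v$ whenever $|\langle v,\theta\rangle|\le\|\theta\|_2/\sqrt K$. So all of the points lie in $O_v$ with probability at least
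$$1-2(T+1)e^{-D/(2K)}\ge1/2.$$

By Lemma 2(a) and (5), $h_v=h_0$ on an open set containing $O_v\times N_\beta$. On the event above, induction over the queries shows that the run on $h_v$ is identical to the run on $h_0$. Its output is then in $O_v$.

By Fubini's theorem, there is a fixed $v$ for which this happens with probability at least $1/2$ over the seed. By (6) and Lemma 2(b), the loss $h_v$ satisfies
$$\Pr\big(\mathcal E(\hat\theta)\ge\pi\eta Kb^{1+k}\big)\ge1/2.\tag{12}$$

[Step 3] Take $K=\min\{b^{-k},D/(2\log(4T+4))\}$. Use (12) if $K\ge t_*$, and (10) otherwise. In both cases, some problem has
$$\mathbb E\,\mathcal E(\hat\theta)\ge\tfrac12\pi\eta\,b^{1+k}(K\vee1).$$
We have $a/t_*\le b\le2a$, $\pi\ge c(\alpha/a)^p$, and $\log(4T+4)\le4\log T$ for $T\ge2$. The right side is therefore at least
$$c\,\alpha^pa^{1+k-p}\min\{a^{-k},1+D/\log T\}=c\Psi.\qquad∎$$

### A.3. Proof of the upper bound in Theorem 2

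Put $\Delta_0=\alpha^pa^{1-p}$ and $\Delta_k=\alpha^pa^{1+k-p}$. Both lie in $[\alpha^p,1]$, and
$$\Psi=\min\{\Delta_0,\ \Delta_k(1+D/\log T)\}.$$
The function $R^{\rm worst}$ is convex and $1$-Lipschitz on $\Theta$. Since $\mathcal Z$ is convex, clipping an admissible displacement keeps it admissible and moves the point into $N_\beta$.

Consequently, one query determines
$$
S(\theta):=\sup_{(Z,\xi)\text{ admissible}}\mathbb E\Big[h(\theta,Z+[\xi]_\beta)+\big\langle\nabla_zh(\theta,Z+[\xi]_\beta),\,\xi-[\xi]_\beta\big\rangle\Big].
$$
This is a supremum of continuous functions of $\theta$, so it is Borel measurable. If $\beta=0$ and $\mathcal Z=\mathbb R^d$, then $S=R^{\rm pen}$ by the duality of $L^p$ and $L^{p^*}$.

**Lemma 3.** For $\theta\in\Theta$ and every admissible pair,
$$\mathbb E\,|h(\theta,Z+\xi)-h(\theta,Z+[\xi]_\beta)|\le\Delta_0.$$
Moreover, $|S-R^{\rm worst}|\le\Delta_k$ on $\Theta$.

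*Proof.* We have $\|\xi-[\xi]_\beta\|=(\|\xi\|-\beta)_+$. By the Lipschitz condition and Taylor's formula, it suffices to show that $\mathbb E(\|\xi\|-\beta)_+^{1+j}\le\Delta_j$ for $j\in\{0,k\}$.

If $\beta\le\alpha$, this follows from $\mathbb E\|\xi\|^{1+j}\le\alpha^{1+j}$. If $\beta>\alpha$, it follows from $(x-\beta)_+^{1+j}\le x^p\beta^{1+j-p}$ for $x\ge0$. ∎

The next lemma is the standard analysis of gradient descent against approximate best responses.

**Lemma 4.** Start at $\theta_1=0$. At step $j$, take an admissible pair $(Z,\xi_j)$, and put $f_j=\mathbb Eh(\cdot,Z+\xi_j)$ and
$$\theta_{j+1}=\Pi_\Theta\big(\theta_j-T^{-1/2}\nabla f_j(\theta_j)\big).$$
If $f_j(\theta_j)\ge R^{\rm worst}(\theta_j)-\delta$ for all $j$, then the average of $\theta_1,\dots,\theta_T$ has $\mathcal E\le\delta+T^{-1/2}$.

*Proof.* Let $\theta^*$ minimize $R^{\rm worst}$ on $\Theta$. Each $f_j$ is convex and at most $R^{\rm worst}$, and $\|\nabla f_j\|_2\le1$ on $\Theta$. Therefore
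$$
\mathcal E(\theta_j)\le\delta+\langle\nabla f_j(\theta_j),\theta_j-\theta^*\rangle\le\delta+\frac{\sqrt T}2\big(\|\theta_j-\theta^*\|_2^2-\|\theta_{j+1}-\theta^*\|_2^2\big)+\frac1{2\sqrt T}.
$$
Average over $j$ and use the convexity of $\mathcal E$. ∎

For the second learner we use two published facts.

- **Isoperimetry** (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). Let $f$ be log-concave on a convex body of diameter $2$. If Borel sets $B_1,B_2,B_3$ partition the body and $\operatorname{dist}(B_1,B_2)\ge\delta$, then $\int_{B_3}f\ge\delta\min\{\int_{B_1}f,\int_{B_2}f\}$.
- **Mixing** (Lovász & Simonovits, 1993, Corollary 1.5). Consider a lazy reversible Markov chain with stationary law $\mu$ and conductance $\Phi$, started from a law at most $V\mu$. After $N$ steps, its total variation distance from $\mu$ is at most $\sqrt V(1-\Phi^2/2)^N$.

**Lemma 5.** Let $\Delta=\Delta_k$ and $1\le\lambda\le D$. Some randomized algorithm evaluates $S$ at most $C(D^2/\Delta)^5e^{8\lambda}$ times and returns $\hat\theta$ with $\mathbb E\,\mathcal E(\hat\theta)\le8D\Delta/\lambda$.

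*Proof.* Put $\sigma=\Delta/\lambda\le1$ and $r=\sigma/(4D)$. Let $\mu$ be the law on $\Theta$ with density proportional to $e^{-S/\sigma}$. By Lemma 3, $e^{-S/\sigma}$ is within a factor $e^{\lambda}$ of the log-concave function $e^{-R^{\rm worst}/\sigma}$.

[Step 1] We bound the mean of $\mathcal E$ under $\mu$. Let $\theta^*$ minimize $R^{\rm worst}$ on $\Theta$. Convexity gives $\mathcal E((\theta+\theta^*)/2)\le\mathcal E(\theta)/2$. By a change of variables,
$$\int_\Theta e^{-\mathcal E/\sigma}\ge2^{-D}\int_\Theta e^{-\mathcal E/(2\sigma)}.$$
Hence $\int e^{\mathcal E/(2\sigma)}d\mu\le e^{2\lambda}2^D$. Jensen's inequality gives $\int\mathcal E\,d\mu\le4\Delta+2D\sigma$.

[Step 2] We sample with the lazy Metropolis kernel $\mathsf P$. From $x$, the chain stays put with probability $1/2$. Otherwise it proposes a uniform point $y$ in the Euclidean ball of radius $r$ around $x$. It rejects $y\notin\Theta$, and accepts $y\in\Theta$ with probability
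$$\min\{1,e^{(S(x)-S(y))/\sigma}\}\ge e^{-1/4-2\lambda}.$$

Let $x,x'\in\Theta$ with $\|x-x'\|_2\le r^2$. The set
$$\{(1-r^2)x+u:\ \|u\|_2\le r-2r^2,\ \langle u,x\rangle\le0\}$$
lies in $\Theta$ and in both proposal balls. It occupies at least a fraction $\frac12(1-2r)^D\ge\frac14$ of each ball. So $\mathsf P(x,\cdot)$ and $\mathsf P(x',\cdot)$ dominate a common measure of mass $\omega:=e^{-2\lambda}/11$.

[Step 3] We bound the conductance. For a Borel set $B\subseteq\Theta$, put
$$B_1=\{x\in B:\mathsf P(x,B^c)<\omega/2\},\qquad B_2=\{x\in B^c:\mathsf P(x,B)<\omega/2\},$$
and let $B_3$ be the rest of $\Theta$. By Step 2, $\operatorname{dist}(B_1,B_2)\ge r^2$. Isoperimetry gives $\mu(B_3)\ge r^2e^{-2\lambda}\min\{\mu(B_1),\mu(B_2)\}$. Consequently,
$$\min\{\mu(B),\mu(B^c)\}\le2r^{-2}e^{2\lambda}\mu(B_3).$$
By reversibility, $\int_B\mathsf P(x,B^c)\,d\mu\ge\omega\mu(B_3)/4$. Thus $\Phi\ge r^2e^{-4\lambda}/88$.

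[Step 4] Start from the uniform law on $\Theta$. The oscillation of $S$ is at most $4$, so we may take $V=e^{4/\sigma}$. After
$$Cr^{-4}e^{8\lambda}/\sigma\le C(D^2/\Delta)^5e^{8\lambda}$$
steps, the total variation distance from $\mu$ is at most $\sigma$. Since $0\le\mathcal E\le2$, the last point satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le4\Delta+2D\sigma+2\sigma\le8D\Delta/\lambda.\qquad∎$$

*Proof of the upper bound.* Let $T\ge T_0$.

The first learner queries $\theta_j$ and finds an admissible pair that maximizes $\mathbb Eh(\theta_j,Z+[\xi]_\beta)$ to within $\Delta_0$. It then takes the step of Lemma 4 with $\xi_j=[\xi]_\beta$. By Lemma 3 we may take $\delta=2\Delta_0$. So its excess risk is at most $2\Delta_0+T^{-1/2}\le3\Delta_0$.

The second learner applies Lemma 5 with $\lambda=\min\{D,\frac1{16}\log T\}$. If the constant in $T_0$ is large, then $\lambda\ge1$ and the number of queries is at most $C(D^2\alpha^{-p})^5\sqrt T\le T$. The expected excess risk is at most $128\,\Delta_k(1+D/\log T)$.

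Running the learner with the smaller guarantee proves the claim. ∎

### A.4. Proof of Theorem 3

The definition of $\xi_\theta$ gives
$$\mathbb E\|\xi_\theta(Z)\|^p\le\alpha^p,\qquad\mathbb E\langle\nabla_zh(\theta,Z),\xi_\theta(Z)\rangle=\alpha\|\nabla_zh(\theta,\cdot)\|_{\mathbb P,p^*}.$$
By Taylor's formula and the case $\beta=0$ of Lemma 3,
$$
\mathbb Eh(\theta,Z+\xi_\theta(Z))\ge R^{\rm pen}(\theta)-\alpha^{1+k}\ge R^{\rm worst}(\theta)-2\alpha^{1+k}.\tag{13}
$$

Suppose $\beta\ge\beta_*$. If $\gamma\ge\alpha^k$, then $\|\xi_\theta\|\le\alpha\gamma^{-1/(p-1)}\le\beta$, and clipping has no effect. If $\gamma<\alpha^k$, then by Lemma 3 clipping costs at most $\alpha^p\beta_*^{1-p}=\alpha^{1+k}$. Lemma 4 with $\delta=3\alpha^{1+k}$ proves the first claim.

Now suppose $a\le c\beta_*$. Since $\beta_*\le\alpha^{1-k/(p-1)}\le1$, a small $c$ ensures $a\le c_0$. We have
$$(\alpha/a)^{p-1}=(\beta_*/a)^{p-1}(\gamma\vee\alpha^k).$$
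So for small $c$, the hard problems of Theorem 2 have gradient norm at least $\gamma$. The condition $D\ge a^{-k}\log T$ gives $\Psi=\alpha^pa^{1-p}$. By the last display, this is at least $(\beta_*/a)^{p-1}\alpha^{1+k}$. ∎

### A.5. Proof of Corollary 1

Use the losses $h_v$ with $b=\alpha/t_*$, $K=b^{-k}$ and $\mathbb P=\delta_0$. Claim 1 is (6) with $\pi=1$.

Here $R^{\rm pen}(\theta)=h_v(\theta,0)+\alpha\,\partial_zh_v(\theta,0)$. Taylor's formula gives $|R^{\rm pen}-R^{\rm worst}|\le\alpha^{1+k}$, which proves claim 2.

By Lemma 2(a), $R^{\rm pen}=\eta G_0+\alpha/4$ on the neighborhood $O_v$ of the origin. So the origin is a strict local minimizer. Lemma 2(b) gives $\mathcal E(0)\ge\eta b$, which proves claim 3.

For small $c$, the assumption on $T$ implies (11). By (12), for some $v$ we have $\mathcal E(\hat\theta)\ge\eta b$ with probability at least $1/2$. On this event, the gap in $R^{\rm pen}$ is at least $\eta b-2\alpha^{1+k}$. This exceeds $\eta b/2$ when $c_0$ is small, which proves claim 4. ∎

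### A.6. Proof of Proposition 1

[Step 1] Let $\theta_0$ be a local minimizer of $R^{\rm pen}$, and let $\theta^*$ minimize $R^{\rm worst}$. We can write $R^{\rm pen}(\theta)=\max_\xi\Lambda(\theta,\xi)$, where
$$\Lambda(\theta,\xi)=\mathbb E\big[h(\theta,Z)+\langle\nabla_zh(\theta,Z),\xi(Z)\rangle\big].$$
The maximum is over the compact set of maps $\xi$ on the support of $\mathbb P$ with $\mathbb E\|\xi(Z)\|^p\le\alpha^p$.

By Danskin's theorem, a directional derivative of this maximum is the largest directional derivative among the maximizers. Some maximizer $\xi$ at $\theta_0$ therefore has $\langle\nabla_\theta\Lambda(\theta_0,\xi),\theta^*-\theta_0\rangle\ge0$.

Put $f=\mathbb Eh(\cdot,Z+\xi(Z))$. Taylor's formula for $\nabla_\theta h$ gives $\|\nabla f(\theta_0)-\nabla_\theta\Lambda(\theta_0,\xi)\|_2\le M\alpha^{1+k}$. As in (13), $f(\theta_0)\ge R^{\rm worst}(\theta_0)-2\alpha^{1+k}$. By convexity,
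$$
R^{\rm worst}(\theta^*)\ge f(\theta^*)\ge f(\theta_0)+\langle\nabla f(\theta_0),\theta^*-\theta_0\rangle\ge R^{\rm worst}(\theta_0)-2(1+M)\alpha^{1+k}.
$$

[Step 2] For the converse, take $\mathbb P=\delta_0$, $b=\alpha/t_*$ and $K=\min\{M,b^{-k}\}$. The assumptions imply (11).

The mixed derivative of $h_v$ is continuous. By Lemma 2(c) and the product rule, $\|\partial_z^2\nabla_\theta h_v\|_2\le C\eta K|z|^{k-1}$ for $\theta\in\Theta$. After decreasing $\eta$, the Hölder constant of the mixed derivative is therefore at most $K\le M$. Now (12) gives
$$\mathbb E\,\mathcal E(\hat\theta)\ge\tfrac12\eta Kb^{1+k}\ge c\min\{\alpha,M\alpha^{1+k}\}.\qquad∎$$

### A.7. Proof of Corollary 2

Take $b=\alpha/t_*$ and $K=b^{-k}$, so that (11) holds. Let $\bar z$ be the mean of the coordinates of $z$. The linear map $z\mapsto\bar z$ has norm $1$ with respect to $\ell_\infty$. So $(\theta,z)\mapsto h_v(\theta,\bar z)$ is a loss in the sense of Definition 2.

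[Step 1] We estimate its worst-case risk. For an admissible pair, $\mathbb E\bar Z=0$ and $\mathbb E\bar\xi\le\alpha$. Concavity and monotonicity give $R^{\rm worst}(\theta)\le h_v(\theta,\alpha)$. The shift $\xi=(\alpha,\dots,\alpha)$ is admissible and gives
$$R^{\rm worst}(\theta)\ge h_v(\theta,\alpha)-\mathbb E|\bar Z|\ge h_v(\theta,\alpha)-d^{-1/2}.$$
For large $C$ we have $d^{-1/2}\le\eta b/2$. Lemma 2(b) then yields $\mathcal E(\theta)\ge\eta b/2$ for all $\theta\in O_v\cap\Theta$.

[Step 2] By Hoeffding's inequality, all $n$ samples satisfy $|\bar z_i|\le b/4$ with probability at least $1-2ne^{-db^2/8}\ge1/2$. On this event, every point within distance $b/4$ of their convex hull has $|\bar z|\le b/2$.

Condition on such a sample and treat it as part of the seed. Step 2 of Section A.2 applies unchanged. For uniformly random $v$, it gives $\hat\theta\in O_v$ with conditional probability at least $1/2$. By Fubini's theorem, some fixed $v$ has $\hat\theta\in O_v$ with probability at least $1/4$ over the sample and the seed. Step 1 completes the proof. ∎
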